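\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dc}{dc}
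\DeclareMathOperator*{\argmax}{argmax}

\title{Variance-Aware Contextual Bandits without the Eluder Dimension:\\
The Shape of the Action Set Determines the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-dependent regret bounds for contextual bandits with general function classes pay for an eluder dimension or a decoupling coefficient. With finitely many actions, a cost of this kind is known to be unavoidable. We show that it disappears when the action set $K\subset\R^d$ is convex. In our model the reward is linear in the action and depends on an adversarial context through an arbitrary finite class $\cF$. For every symmetric convex body $K$ we define a modulus $\psi_K$, and prove that beyond a burn-in the minimax regret is
$\tilde\Theta\big(\sqrt{\log|\cF|\sum_{t}\psi_K(\sigma_t)}\big)$
for every sequence of noise variances $\sigma_t^2\le1$. The modulus is of order $d\sigma^2$ for the Euclidean ball, $d\sigma^{p}$ for the $\ell_p$ ball with $1\le p\le2$, and $\sigma+d\sigma^2$ for the cube. Hence the total variance is the right measure of noise for some action sets and the wrong one for others. The upper bounds come from a feel-good posterior that needs only finite variance and is told $\sigma_t$ only after acting. In particular, averaging the greedy actions of several posterior samples gives regret $\tilde\cO\big(\sqrt{d\log|\cF|\sum_t\sigma_t}+\log|\cF|\big)$ on every convex action set.
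\end{abstract}

\section{Introduction}

A contextual bandit algorithm should learn faster when its rewards are less noisy. For linear bandits this is well understood. If the noise at step $t$ has variance $\sigma_t^2$ and $\Lambda=\sum_{t=1}^T\sigma_t^2$, then regret $\tilde\cO(d\sqrt\Lambda+d)$ is attainable \citep{zhou2022,zhao2023}. For a general function class $\cF$, the known bounds involve the eluder dimension $d_{\rm elu}$ \citep{russo2013} or one of its relatives. These quantities count how often the class can surprise the agent over a sequence of contexts, and they can exceed $T$ even when $\log|\cF|=\cO(\log T)$. Bounds that ignore the variance need only $\log|\cF|$ and the dimension of the action.

The same split appears in Feel-Good Thompson sampling (FGTS). \citet{zhang2022} obtained regret $\cO(\sqrt{dT\log|\cF|})$ for every class of rewards that are linear in a $d$-dimensional action. \citet{li2025} found an obstacle to making that analysis variance-aware. They used a different posterior and obtained $\tilde\cO(\sqrt{\dc\cdot\Lambda\log|\cF|}+\dc)$, where $\dc$ is a sequential decoupling coefficient of eluder type. A lower bound of \citet{jia2024} suggests that the split cannot be repaired: with $A$ actions and no noise at all, some classes of polynomial size force regret $\Omega(\min\{d_{\rm elu},\sqrt{AT}\})$.

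That lower bound uses indivisible actions. When the action is an allocation, a dose or a control input, the agent can try a small amount of a risky action, and in low noise a small amount may be enough. This leads to the following question:
\begin{quote}
\it With a convex action set, can low noise reduce the regret for every function class, and if so, by exactly how much?
\end{quote}

We show that it can, and we determine the rate. Table~\ref{tab:comparison} places the results next to earlier work. Our contributions are as follows.

\begin{itemize}[leftmargin=0.6cm]
\item[1.] For every symmetric convex body $K$ we define the \textbf{testing modulus} $\psi_K$. We give an algorithm with regret $\tilde\cO\big(\sqrt{\log|\cF|\sum_t\psi_K(\sigma_t)}+\log|\cF|\big)$ for every finite class $\cF$. Beyond a burn-in, we prove a \textbf{matching lower bound for every $K$ and every noise sequence}. The two bounds differ by a power of $\log(dT)$.
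\item[2.] We show that $d\sigma^2\lesssim\psi_K(\sigma)\lesssim d\sigma$, and we compute $\psi_K$ for all $\ell_p$ balls. On the Euclidean ball the regret is $\tilde\cO(\sqrt{d\Lambda\log|\cF|}+\log|\cF|)$, a form of bound that is impossible for finite action sets. On other bodies the rate is different. For example, take $\sigma_t=T^{-1/2}$, so that $\Lambda=1$, and classes of size $\mathrm{poly}(T)$. The minimax regret is polylogarithmic on the disc and $\tilde\Theta(T^{1/4})$ on the square, while it is $\tilde\Theta(\sqrt T)$ with two actions.
\item[3.] We show that \textbf{averaged FGTS}, which plays the mean of several sampled greedy actions, has regret $\tilde\cO\big(\sqrt{d\log|\cF|\sum_t\sigma_t}+\log|\cF|\big)$ on every convex set. This is optimal on the simplex. Both algorithms see $\sigma_t$ only after acting, and we prove that some variance information is necessary. For this setting, these results answer the two questions on variance information raised by \citet{li2025}.
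\end{itemize}

\noindent\textbf{Notation.}
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when both directions hold. The symbols $\tilde\cO$ and $\tilde\Theta$ hide powers of $\log(dT)$. The projection onto $[-1,1]$ is $\clip(\cdot)$, and $\Sigma^+$ is the pseudoinverse of $\Sigma$. We use the truncated square and the Huber function
\[
h(y)=\min\{y^2,1\},\qquad H(y)=\begin{cases}y^2,&|y|\le1,\\2|y|-1,&|y|>1.\end{cases}
\]

\begin{table}[ht]
\centering\small
\caption{Regret bounds for a general class $\cF$, with $L=\log|\cF|$. Logarithmic factors and constants depending on $p$ are omitted. The last column says when $\sigma_t$ must be revealed relative to the action. The leading terms in the last four rows are minimax optimal by Corollary~\ref{cor:minimax}.}
\label{tab:comparison}
\smallskip
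\begin{tabular}{llccc}
\toprule
Source & Action set & Regret & Noiseless & $\sigma_t$\\
\midrule
\citet{zhang2022} & subset of $\R^d$ & $\sqrt{dTL}$ & $\sqrt{dTL}$ & not used\\
\citet{jia2024} & $A$ actions & $\sqrt{A\Lambda L}+d_{\rm elu}L$ & $d_{\rm elu}L$ & before\\
\citet{li2025} & any & $\sqrt{\dc\cdot\Lambda L}+\dc$ & $\dc$ & before\\
\midrule
Theorem~\ref{thm:avg} & convex & $\sqrt{dL\sum_t\sigma_t}+L$ & $L$ & after\\
Theorem~\ref{thm:upper} & symmetric body $K$ & $\sqrt{L\sum_t\psi_K(\sigma_t)}+L$ & $L$ & after\\
 & $\ell_p$ ball, $1\le p\le2$ & $\sqrt{dL\sum_t\sigma_t^p}+L$ & $L$ & after\\
 & $\ell_p$ ball, $2\le p<\infty$ & $\sqrt{d\Lambda L}+L$ & $L$ & after\\
 & cube & $\sqrt{L\sum_t\sigma_t}+\sqrt{d\Lambda L}+L$ & $L$ & after\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Variance-aware algorithms.}
The bounds of \citet{wang2024}, \citet{pacchiano2024} and \citet{ye2025} for general classes all involve an eluder-type dimension. The closest work is \citet{jia2024}. For finitely many actions, they move this dimension into an additive term and show that it cannot be removed. Their lower bound hides a good action on one of many groups of steps, an idea related to apple tasting \citep{helmbold2000}. Our lower bound extends that idea to arbitrary convex bodies. \citet{yin2026} give first-order bounds for large action spaces without an eluder dimension. Those bounds require a small optimal loss, which low noise does not imply.

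\noindent\textbf{Feel-Good Thompson sampling and information ratios.}
FGTS was introduced by \citet{zhang2022} and developed by \citet{dann2021}, \citet{li2025} and \citet{li2026}. We use the covariance decoupling argument of \citet{russo2016} and \citet{zhang2022}. Our second action rule is a variant of information-directed sampling \citep{russo2018}, which \citet{neu2024} combined with a feel-good posterior. One step of its analysis is a decision-estimation game in the sense of \citet{foster2021}. That framework reduces regret to a one-step problem. Our task is to solve the one-step problem at all noise levels and to match it over all noise sequences.

\noindent\textbf{Continuous action sets.}
\citet{zhu2022} study our reward model and give efficient algorithms with $\sqrt T$ regret. \citet{dong2021} use small perturbations of the action to avoid the eluder dimension when rewards are deterministic, and prove convergence to local maxima. \citet{dai2023} obtain variance-aware bounds for sparse linear bandits on the sphere without contexts. Curvature is also known to affect the dimension dependence in linear bandits \citep{bubeck2018,abeille2025}. Here it determines the exponent of the noise.

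\section{Preliminaries}

\subsection{Contextual Bandits}

The action set $K\subset\R^d$ is compact and convex, with $d\ge2$. We call $K$ a \emph{symmetric body} if $K=-K$ and $K$ has nonempty interior. For $\theta\in\R^d$ and $a\in K$, let
\[
\|\theta\|_*=\max_{b\in K}|\ip{\theta}{b}|,\qquad K^\circ=\{\theta:\|\theta\|_*\le1\},\qquad\Delta_\theta(a)=\max_{b\in K}\ip{\theta}{b-a}.
\]
We fix a greedy action $b(\theta)\in\argmax_{b\in K}\ip{\theta}{b}$ for each $\theta$.

\noindent\textbf{Reward function class.}
The agent knows a finite class $\cF$ of maps from a context space to $K^\circ$, with $|\cF|\ge2$. No other structure is assumed. At step $t$ the agent sees a context $x_t$, selects $a_t\in K$, and receives $r_t=\ip{f_*(x_t)}{a_t}+\epsilon_t$, where $f_*\in\cF$ is unknown. The regret is
\[
\Regret(T)=\sum_{t=1}^T\Delta_{f_*(x_t)}(a_t).
\]
For example, if $K$ is the probability simplex, the agent splits one unit among $d$ arms and sees only the total reward.

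\begin{assumption}\label{as:noise}
At the start of step $t$, the environment chooses $x_t$ and $\sigma_t\in[0,1]$, knowing $f_*$ and the past. The agent then draws $a_t$ using fresh randomness. Conditionally on everything so far, $\epsilon_t$ has mean zero and variance at most $\sigma_t^2$. The agent observes $\sigma_t$ together with $r_t$.
\end{assumption}

This assumption is in force throughout. It allows heavy-tailed noise, and the noise law may depend on the action.

\subsection{Feel-Good Thompson Sampling}

The algorithm of \citet{zhang2022} plays the greedy action of one sample from
\begin{equation}\label{eq:typeA}
p_t(f)\propto\exp\Big(\sum_{\tau<t}\Big[-\eta\big(r_\tau-\ip{f(x_\tau)}{a_\tau}\big)^2+\lambda\max_{a\in K}\ip{f(x_\tau)}{a}\Big]\Big).
\end{equation}
\citet{li2025} call this posterior Type A. Their Type B posterior keeps only the feel-good term of the current step, and its analysis brings in the sequential coefficient $\dc$. We build on Type A.

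\section{Feel-Good Exploration on Convex Action Sets}\label{sec:alg}

Let $J=1+\lceil\log_2(dT)\rceil$ and $\cS=\{2^{-j}:0\le j<J\}$. Let $s_t$ be the smallest element of $\cS$ with $s_t\ge\sigma_t$. Given the posterior $p_t$ and the context $x_t$, define the posterior regret and the information at scale $s$ by
\[
G_t(a)=\E_{f\sim p_t}\Delta_{f(x_t)}(a),\qquad I_{t,s}(a)=\E_{f,f'\sim p_t}\,h\big(\ip{f(x_t)-f'(x_t)}{a}/s\big),
\]
where $f$ and $f'$ are independent. Algorithm~\ref{alg:main} is run with one of two action rules.

\begin{algorithm}[ht]
\caption{Feel-good exploration on a convex action set}\label{alg:main}
\begin{algorithmic}[1]
\STATE Given $\lambda\in(0,1/2]$. Let $p_1$ be uniform on $\cF$.
\FOR{$t=1$ \TO $T$}
\STATE Receive $x_t$, and draw $s$ uniformly from $\cS$.
\STATE \textbf{Rule I (averaged FGTS).} Draw $n=1/s$ independent samples $f_1,\dots,f_n\sim p_t$, and play $a_t=\frac1n\sum_{i=1}^nb(f_i(x_t))$.
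\STATE \textbf{Rule II (information per regret).} Let $b^0$ minimize $G_t$. If $G_t(b^0)=0$, play $b^0$. Otherwise let $b^s$ maximize $I_{t,s}/G_t$ over $K$. Play $b^s$ with probability $G_t(b^0)/G_t(b^s)$, and $b^0$ with the remaining probability.
\STATE Observe $r_t$ and $\sigma_t$, and update the posterior by \eqref{eq:posterior}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Posterior distribution.}
Let $m_t$ be a median of $\ip{f(x_t)}{a_t}$ under $f\sim p_t$. With $\eta=1/1500$, set
\[
z_t=\frac{r_t-m_t}{s_t},\quad u_t(f)=\clip\Big(\frac{\ip{f(x_t)}{a_t}-m_t}{s_t}\Big),\quad W_t(f)=\clip\Big(\frac\eta2\big[z_t^2-(z_t-u_t(f))^2\big]\Big).
\]
The update is
\begin{equation}\label{eq:posterior}
p_{t+1}(f)\propto p_t(f)\exp\big(W_t(f)+\lambda\Delta_{f(x_t)}(a_t)\big).
\end{equation}
It differs from \eqref{eq:typeA} in two ways.
\begin{itemize}[leftmargin=*]
\item Without the clips, $W_t$ is a variance-weighted Gaussian log-likelihood up to a term that does not depend on $f$. Clipping, in the spirit of \citet{catoni2012}, lets us assume only a finite variance.
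\item The feel-good term of $f$ is the regret that the agent would have suffered if $f$ were true. This term is nonnegative, so its second moment is bounded by a multiple of its mean, as in first-order analyses of exponential weights \citep{cesa2006}. This removes the term of order $\lambda T$ in the usual Type A regret bound.
\end{itemize}

\section{Main Results}\label{sec:main}

For a symmetric body $K$, let
\[
B_\theta(g)=\|\theta+g\|_*-\|\theta\|_*=\max_{a\in K}\{\ip{g}{a}-\Delta_\theta(a)\}
\]
be the gain in optimal reward when $\theta$ is replaced by $\theta+g$.

\begin{definition}[Testing modulus]\label{def:psi}
A \emph{hard family} at level $\sigma>0$ consists of a vector $\theta$ and finitely many directions $g_i$ with weights $\mu_i>0$, such that $\|\theta\|_*\le1/2$, $\|g_i\|_*\le1/2$, and
\begin{equation}\label{eq:hard}
\sum_i\mu_iH\big(\ip{g_i}{a}/\sigma\big)\le\Delta_\theta(a)\qquad\text{for all }a\in K.
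\end{equation}
Its \emph{mass} is $\sum_i\mu_i$ and its \emph{value} is $\sum_i\mu_iB_\theta(g_i)$. The testing modulus $\psi_K(\sigma)$ is the supremum of the values of hard families at level $\sigma$, and $\psi_K(0)=0$.
\end{definition}

Condition \eqref{eq:hard} says that telling $\theta+g_i$ from $\theta$ costs regret about $\mu_i$, and that these costs add up. The value multiplies the cost of each test by the reward lost if it is wrongly skipped. The modulus depends only on $K$ and $\sigma$.

\begin{proposition}\label{prop:general}
For every symmetric body $K$, the function $\psi_K$ is nondecreasing and satisfies $\psi_K(2\sigma)\le4\psi_K(\sigma)$. For $\sigma\le1$,
\[
(d-1)\sigma^2/8\le\psi_K(\sigma)\le d\sigma/4.
\]
\end{proposition}

\begin{proposition}\label{prop:lp}
Let $K$ be the unit ball of $\ell_p^d$ and let $\sigma\le1$. With constants depending only on $p$,
\[
\psi_K(\sigma)\asymp\begin{cases}d\sigma^p,&1\le p\le2,\\ d\sigma^2,&2\le p<\infty,\\ \sigma+d\sigma^2,&p=\infty.\end{cases}
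\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:modulus}. We now state the regret bounds.

\begin{theorem}[Averaged FGTS]\label{thm:avg}
Let $K$ be any compact convex set, and suppose that $\E\sum_t\sigma_t\le S$. With Rule I and $\lambda=\min\big\{c/J,\sqrt{\log|\cF|/(J(1+dS))}\big\}$,
\[
\E[\Regret(T)]\lesssim\sqrt{JdS\log|\cF|}+J\log|\cF|.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K$ be a symmetric body, and suppose that $\E\sum_t\psi_K(\sigma_t)\le\Psi$. With Rule II and $\lambda=\min\big\{c/J^2,J^{-1}\sqrt{\log|\cF|/(1+\Psi)}\big\}$,
\[
\E[\Regret(T)]\lesssim J\sqrt{\Psi\log|\cF|}+J^2\log|\cF|.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K$ be a symmetric body, let $\sigma_1,\dots,\sigma_T\in[0,1]$, and put $\Psi=\sum_t\psi_K(\sigma_t)$. Suppose that $N\ge(dT)^C$ and $\Psi\ge Cd^2\log N$. Then there is a class $\cF$ with $|\cF|\le N$ such that every algorithm has
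\[
\E[\Regret(T)]\gtrsim\sqrt{\Psi\log N/J}
\]
for some $f_*\in\cF$. This holds with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_t^2)$, even if all contexts and variances are announced in advance.
\end{theorem}

Let $\mathfrak R(K,N,\sigma_{1:T})$ be the largest minimax expected regret of a class of size at most $N$, when the environment uses the given noise levels. The last two theorems give our main result.

\begin{corollary}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower},
\[
\mathfrak R(K,N,\sigma_{1:T})=\tilde\Theta\Bigg(\sqrt{\log N\sum_{t=1}^T\psi_K(\sigma_t)}\Bigg).
\]
The hidden factors do not depend on $K$, $N$ or the noise levels.
\end{corollary}

The next result shows that two features of Algorithm~\ref{alg:main} cannot be dropped.

\begin{proposition}\label{prop:necessary}
Let $K$ be the Euclidean disc. Each of the following holds for some class with $|\cF|\le T+1$.
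\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every algorithm that always plays $b(f(x_t))$ for some $f\in\cF$ has worst-case expected regret $\Omega(\sqrt T)$, even without noise. This includes optimism over a subset of $\cF$, and FGTS of Types A and B.
\item Every algorithm that never observes $\sigma_t$ has worst-case expected regret $\Omega(T^{1/4})$, even if $|\epsilon_t|\le\sigma_t$ and $\Lambda\le1$.
\end{enumerate}
\end{proposition}

On both instances, Theorem~\ref{thm:upper} gives regret $\cO(\log^3T)$ when $\sigma_t$ is observed after the action. The theorems and Proposition~\ref{prop:necessary} are proved in Appendix~\ref{app:main}.

\begin{remark}[Burn-in and the simplex]
The factor $d^2$ in Theorem~\ref{thm:lower} is the square of a bound on the mass of the hard families used in the proof. For $\ell_p$ balls, the explicit families in Appendix~\ref{app:modulus} have mass $\cO(\psi_K(\sigma))$. For these bodies and constant noise, the condition on $\Psi$ therefore relaxes to $\log N\lesssim\sqrt{\Psi\log N}\lesssim T$, with constants depending on $p$. The $\ell_1$ family has all its optimal actions in the probability simplex, so Theorem~\ref{thm:avg} is also nearly optimal there.
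\end{remark}

\begin{remark}[Tuning]
If $S$ or $\Psi$ is an almost sure bound, it need not be known. In epoch $j$, tune for the budget $4^j\log|\cF|$ on the sum of $d\sigma_t$ or $\psi_K(\sigma_t)$, and restart after the step that exceeds it. That step costs at most $2$. Whether a step exceeds the budget is determined before its action is drawn, so the proofs apply to the other steps of the epoch. Summing over epochs changes only the constants.
\end{remark}

\begin{remark}[Infinite classes]\label{rem:cover}
The upper bounds remain valid if $\sup_x\|f_*(x)-f(x)\|_*\le(dT)^{-3}$ for some $f\in\cF$ (Appendix~\ref{app:drift}). They therefore apply to any Lipschitz-parametrized class, such as neural networks with bounded weights, through its covering number. For $k$-sparse linear bandits on the Euclidean ball they give $\tilde\cO(\sqrt{kd\Lambda}+k)$. \citet{dai2023} obtain $\tilde\cO((k^{2.5}+k\sqrt d)\sqrt\Lambda+k^3)$, although their algorithm needs neither $k$ nor the variances.
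\end{remark}

\section{Overview of Proof}\label{sec:overview}

The posterior \eqref{eq:posterior} reduces the regret to a sum of one-step terms (Lemma~\ref{lem:drift}):
\[
\E[\Regret(T)]\le\frac{\log|\cF|}{\lambda}+15\sum_{t=1}^T\E\big[G_t(a_t)-\Gamma I_{t,s_t}(a_t)\big],\qquad\Gamma\asymp1/\lambda.
\]

\subsection{Technical Obstacle: Information Saturates}

The information $I_{t,s}$ is at most one, however small the noise is. This is the obstacle that \citet{li2025} met for Type A, and it reflects a real difficulty. Suppose that each of $T/n$ hypotheses promises a much better action on its own $n$ steps. If checking one hypothesis costs $\mu$, the regret is of order $\min\{n,\mu T/n\}$, which is $\sqrt{\mu T}$ for the worst $n$.

With two actions, $\mu\asymp1$. On a convex set, a step of length $\sigma$ toward the promised action is already visible above the noise. Such a step costs $\mu\asymp\sigma$ at a corner and $\mu\asymp\sigma^2$ along a round boundary. The proof must carry this out for all hypotheses, directions and gap sizes at once, without losing powers of $d$.

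\subsection{Highlight of Proof Techniques}

\noindent\textbf{Technique 1: Averaging turns the truncated square into the Huber loss.}
Replace a random action by the mean of $n$ independent copies. The expected regret is unchanged, but a rare large signal becomes a frequent small one. By Lemma~\ref{lem:avg}, a random dyadic $n$ raises the information in a signal $Y$ from $\E h(Y)$ to about $\min\{1,\E H(Y)\}$. The cap moves outside the expectation, and the loss inside it is convex. The first part of this lemma and covariance decoupling prove Theorem~\ref{thm:avg}.

\noindent\textbf{Technique 2: A difficult posterior contains a hard family.}
Suppose that no action has much Huber information relative to its regret. We maximize the posterior mean reward plus a small multiple of this information. The objective is convex, so it lies above its tangent at the maximizer. The slope of the tangent is a reward vector whose gaps dominate the Huber information around that point, which is \eqref{eq:hard}. Consequently the posterior regret is bounded in terms of $\psi_K$ (Lemma~\ref{lem:touch}).

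\noindent\textbf{Technique 3: Hard families can be combined across time.}
A hard family gives no information at the greedy action, so its alternatives can be made as rare as we like. We assign alternatives to hypotheses at random, with probabilities proportional to the weights $\mu_i$. The values of the families then add over time, for any noise sequence.

\section{Conclusion}

With a convex action set, variance-aware regret needs no assumption on how the reward depends on the context beyond the size of the class. For symmetric bodies, the testing modulus gives the minimax rate. Our results are statistical: the posterior is maintained over all of $\cF$, and Rule II solves a nonconvex problem. Efficient implementations, a characterization for non-symmetric sets, and an extension to continuous control remain open.

\appendix

\section{The Testing Modulus}\label{app:modulus}

Elementary properties of $H$ are collected in Lemma~\ref{lem:huber}. In a hard family, \eqref{eq:hard} forces $\ip{g_i}{a^0}=0$ at every maximizer $a^0$ of $\ip{\theta}{\cdot}$. Hence $0\le B_\theta(g_i)\le1/2$.

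\subsection{General Symmetric Bodies}

We use the following fact twice. Let $\mathcal I$ be a set of indices of a hard family, let $\Sigma=\sum_{i\in\mathcal I}\mu_ig_ig_i^\top$, and let $b_i$ attain the maximum in $B_\theta(g_i)$. For $\tau>0$,
\begin{equation}\label{eq:quad}
\Delta_\theta(b_i)\ge b_i^\top\Sigma b_i/\tau\ \text{ for all }i\in\mathcal I\quad\Longrightarrow\quad\sum_{i\in\mathcal I}\mu_iB_\theta(g_i)\le d\tau/4.
\end{equation}
Indeed, $g_i$ lies in the range of $\Sigma$, so $\ip{g_i}{b_i}\le b_i^\top\Sigma b_i/\tau+\tau g_i^\top\Sigma^+g_i/4$. Also $\sum_{i\in\mathcal I}\mu_ig_i^\top\Sigma^+g_i=\operatorname{rank}\Sigma\le d$.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Increasing $\sigma$ weakens \eqref{eq:hard}. A hard family at level $2\sigma$ becomes one at level $\sigma$ when its weights are divided by $4$. For $\sigma\le1$ and $|y|\le1/\sigma$ we have $H(y)\ge\sigma y^2$. So \eqref{eq:quad} applies to the full index set with $\tau=\sigma$, which proves the upper bound.

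For the lower bound, note that $\psi_K$ is invariant under invertible linear maps. By John's theorem \citep{ball1997}, we may assume that $K$ lies in the Euclidean unit ball and contains unit vectors $u_i$ with $\sum_ic_iu_iu_i^\top=I$ for some $c_i>0$. Then $\sum_ic_i=d$. By symmetry we may take $t_i=\ip{u_1}{u_i}\ge0$. Let $\Pi$ be the orthogonal projection onto $u_1^\perp$, and set
\begin{equation}\label{eq:john}
\theta=u_1/4,\qquad g_i=\Pi u_i/2,\qquad\mu_i=c_i\sigma^2/2.
\end{equation}
Since $H(y)\le y^2$, the left side of \eqref{eq:hard} is at most
\[
\|\Pi a\|_2^2/8\le(1-\ip{u_1}{a}^2)/8\le(1-\ip{u_1}{a})/4=\Delta_\theta(a).
\]
Taking $a=u_i$ gives $B_\theta(g_i)\ge(1-t_i^2)/2-(1-t_i)/4\ge(1-t_i^2)/4$. Since $\sum_ic_i(1-t_i^2)=d-1$, the value is at least $(d-1)\sigma^2/8$. The mass is $d\sigma^2/2$.
\end{proof}

\begin{lemma}\label{lem:mass}
For $0<\sigma\le1$ there is a hard family with mass at most $d$ and value at least $\psi_K(\sigma)/16$.
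\end{lemma}
\begin{proof}
Write $\psi=\psi_K(\sigma)$. If $\psi\le d\sigma^2$, use \eqref{eq:john}. Otherwise take a family of value at least $\psi/2$, and let
\[
\beta_i=\max_{a\in K}\{|\ip{g_i}{a}|-\Delta_\theta(a)/2\}=\max_\pm B_{\theta/2}(\pm g_i)\ge B_\theta(g_i).
\]
Let $\mathcal I=\{i:\beta_i\le\sigma/2\}$. For $i\in\mathcal I$ we have $\Delta_\theta(b_i)\le\ip{g_i}{b_i}\le\sigma/2+\Delta_\theta(b_i)/2$, so $\Delta_\theta(b_i)\le\sigma$. Hence $|\ip{g_j}{b_i}|\le\sigma$ for all $i,j\in\mathcal I$, and \eqref{eq:quad} applies with $\tau=\sigma^2$. The indices in $\mathcal I$ thus contribute at most $d\sigma^2/4\le\psi/4$ to the value.

Keep the other indices, with vector $\theta/2$, weights $\mu_i/2$, and the sign of $g_i$ that attains $\beta_i$. This is a hard family of value $v\ge\psi/8$. Each of its gains exceeds $\sigma/2$, so its mass is at most $2v/\sigma\le2\psi/\sigma\le d/2$.
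\end{proof}

\subsection{The $\ell_p$ Balls}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
\emph{Lower bounds.} Let $1\le p\le2$. Take $\theta=e_1/4$, and $g_j=e_j/2$ with $\mu_j=\sigma^p/8$ for $2\le j\le d$. Since $H(y)\le2|y|^p$, the left side of \eqref{eq:hard} is at most $(1-|a_1|^p)/8\le(1-a_1)/4$. Each gain is at least $1/4$, so the value is at least $(d-1)\sigma^p/32$.

For the cube, take $\theta=(e_1+e_2)/8$ and one direction $g=(e_1-e_2)/4$ of weight $\sigma/4$. Then $|\ip{g}{a}|\le2\Delta_\theta(a)$ and $H(y)\le2|y|$ give \eqref{eq:hard}, and the value is $\sigma/16$. Proposition~\ref{prop:general} supplies the lower bounds of order $d\sigma^2$, and the upper bound for $p=1$.

\emph{Upper bounds for $1<p<\infty$.} Consider a hard family. We may assume that $\theta\ne0$, since otherwise all $g_i$ vanish, and that $\theta$ has nonnegative coordinates. Let $q=p/(p-1)$ and $\rho=\|\theta\|_q$. The greedy action $a$ satisfies $\theta_j=\rho a_j^{p-1}$. For $0<\tau\le1$, let $n=\|a+\tau e_j\|_p\in[1,2]$. Then $n-1\le((a_j+\tau)^p-a_j^p)/p$. Apply \eqref{eq:hard} at $(a+\tau e_j)/n$ and use $H(ny)\le n^2H(y)$:
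\begin{equation}\label{eq:coord}
\sum_i\mu_iH(\tau g_{ij}/\sigma)\le n\rho\big(n-1-\tau a_j^{p-1}\big)\le2\rho\int_0^\tau\big((a_j+u)^{p-1}-a_j^{p-1}\big)\,du.
\end{equation}

If $p\le2$, take $\tau=\sigma$ to get $\sum_i\mu_ig_{ij}^2\le2\rho\sigma^p$. For $q\ge2$, the smoothness inequality
$\|\theta+g\|_q^2\le\rho^2+2\rho\ip{g}{a}+(q-1)\|g\|_q^2$
holds \citep{duembgen2010}. It gives $B_\theta(g_i)\le(q-1)\|g_i\|_2^2/(2\rho)$, so the value is at most $(q-1)d\sigma^p$.

If $p>2$, divide \eqref{eq:coord} by $\tau^2$ and let $\tau\to0$ to get $\sum_i\mu_ig_{ij}^2\le(p-1)\rho\sigma^2a_j^{p-2}$. In particular $g_{ij}=0$ when $a_j=0$. For $\theta_j>0$, concavity of $u\mapsto u^{q/2}$ gives
$|\theta_j+y|^q\le\theta_j^q+q\theta_j^{q-1}y+\frac q2\theta_j^{q-2}y^2$.
Sum over $j$, and use concavity of $u\mapsto u^{1/q}$ and $\ip{g_i}{a}=0$. This yields
\[
B_\theta(g_i)\le\frac1{2\rho}\sum_{j:a_j>0}a_j^{2-p}g_{ij}^2,
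\]
so the value is at most $(p-1)d\sigma^2/2$.

\emph{Upper bound for the cube.} Again let $\theta$ have nonnegative coordinates, so that the all-ones vector is greedy and $\sum_jg_{ij}=0$. Setting its $j$th coordinate to zero in \eqref{eq:hard} gives $\sum_i\mu_iH(g_{ij}/\sigma)\le\theta_j$. Moreover,
\[
B_\theta(g_i)=\sum_j\big(|\theta_j+g_{ij}|-\theta_j-g_{ij}\big)\le2\sum_{j:\theta_j>0}(|g_{ij}|-\theta_j)_+.
\]
By treating $|y|>\sigma$ and $|y|\le\sigma$ separately, $(|y|-\theta_j)_+\le(\sigma+\sigma^2/(4\theta_j))H(y/\sigma)$. So the value is at most $2\sigma\|\theta\|_1+d\sigma^2/2\le\sigma+d\sigma^2/2$.
\end{proof}

\section{Proof of Main Theorems}\label{app:main}

\subsection{Upper Bounds}

We need two lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:drift}
Let $\Gamma=\eta/(1440\lambda)$. For any action rule, the posterior \eqref{eq:posterior} satisfies
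\[
\E[\Regret(T)]\le\frac{\log|\cF|}{\lambda}+15\sum_{t=1}^T\E\big[G_t(a_t)-\Gamma I_{t,s_t}(a_t)\big].
\]
\end{lemma}

\begin{lemma}\label{lem:action}
There is an absolute constant $C_1$ with the following property. Let $K$ be a symmetric body, $s\in\cS$ and $\gamma\ge256$. For every posterior $p_t$ and context $x_t$, some $a\in K$ satisfies
\[
G_t(a)\le C_1\psi_K(s)/\gamma+164J\gamma\,I_{t,s}(a).
\]
\end{lemma}

In the next two proofs we condition on the past, $x_t$ and $\sigma_t$, and write $G=G_t$ and $I=I_{t,s_t}$. The scale drawn by the algorithm equals $s_t$ with probability $1/J$.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $\gamma=\Gamma/(80J)$, which is at least $4$ if $c$ is small. Let $\theta,\theta'$ be independent copies of $f(x_t)$ under $p_t$. Let $\bar b$ and $\Sigma$ be the mean and covariance of $b(\theta)$, and put
\[
\delta=\theta-\theta',\qquad v=\delta^\top\Sigma\delta,\qquad w=(b(\theta)-\bar b)^\top\Sigma^+(b(\theta)-\bar b).
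\]
Then $\E w\le d$. Since $G$ is affine and $\E a_t=\bar b$,
\begin{equation}\label{eq:decouple}
\E G(a_t)=\E\ip{\delta}{b(\theta)-\bar b}\le\E\min\{4,\sqrt{vw}\}\le\gamma\,\E\min\{1,v/s_t\}+\frac{ds_t}{4\gamma}.
\end{equation}
Fix $\delta$, and apply Lemma~\ref{lem:avg}(i) with $n=1/s_t$ and $Y_i=\ip{\delta}{b(f_i(x_t))}/s_t$. The variable $(Y_1-Y_2)/n$ lies in $[-4,4]$ and has second moment $2v$. Hence $n\E h((Y_1-Y_2)/n)\ge v/(8s_t)$. Averaging over $\delta$ gives
\[
\E I(a_t)\ge\frac1{80J}\E\min\{1,v/s_t\}.
\]
With \eqref{eq:decouple}, this shows $\E[G(a_t)-\Gamma I(a_t)]\le ds_t/(4\gamma)\lesssim\lambda Jds_t$. Since $s_t\le2\sigma_t+1/(dT)$, Lemma~\ref{lem:drift} bounds the regret by $\log|\cF|/\lambda+C\lambda J(1+dS)$. Substituting $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma=\Gamma/(656J^2)$, which is at least $256$ if $c$ is small, and let $G_0=\min_KG$. Rule II gives $\E G(a_t)\le2G_0$.

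Suppose that $G_0>2C_1\psi_K(s_t)/\gamma$. Then the action in Lemma~\ref{lem:action} has $I(a)/G(a)\ge1/(328J\gamma)$. Therefore
\[
\E I(a_t)\ge\frac{G_0}{J}\max_{a\in K}\frac{I(a)}{G(a)}\ge\frac{2G_0}{\Gamma},
\]
and $\E[G(a_t)-\Gamma I(a_t)]\le0$. So in all cases
\[
\E[G(a_t)-\Gamma I(a_t)]\le4C_1\psi_K(s_t)/\gamma\lesssim\lambda J^2\psi_K(s_t).
\]
By Proposition~\ref{prop:general}, $\psi_K(s_t)\le4\psi_K(\sigma_t)+1/T$. Lemma~\ref{lem:drift} now bounds the regret by $\log|\cF|/\lambda+C\lambda J^2(1+\Psi)$. Substituting $\lambda$ completes the proof.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The context is $x_t=t$. Steps with $\sigma_t<1/(dT)$ contribute at most $1/4$ to $\Psi$. We set all functions to zero on these steps and ignore them. For each other step, take the hard family $(\theta_t,g_{t,i},\mu_{t,i})$ of Lemma~\ref{lem:mass}. Its value $v_t$ satisfies
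\[
\sigma_t^2/128\le\psi_K(\sigma_t)/16\le v_t\le d/4.
\]
Let $c_1=2^{-14}$. We first consider one block of consecutive steps for which $\gamma=(\sum_tv_t)^{1/2}$ is at least $\max\{d,1/c_1\}$. In Steps 1 and 2, sums over $t$ range over this block.

\emph{Step 1: the hypotheses.} Independently for each $t$, let $g_t=g_{t,i}$ with probability $\mu_{t,i}/\gamma$, and $g_t=0$ otherwise. This is possible because each mass is at most $d\le\gamma$. The sum $\sum_tB_{\theta_t}(g_t)$ has mean $\gamma$ and variance at most $\gamma/2$. By Chebyshev's inequality it is at least $\gamma/2$ with probability at least $1/2$. Conditionally on this event, \eqref{eq:hard} and $h\le H$ give
\[
\E h(\ip{g_t}{a}/\sigma_t)\le2\Delta_{\theta_t}(a)/\gamma\qquad\text{for all }t\text{ and }a\in K.
\]
Draw $M$ independent sequences $g^1,\dots,g^M$ from the conditional law, and let $\delta=1/(\gamma T)\ge(dT)^{-2}$. The map $a\mapsto h(\ip{g_t}{a}/\sigma_t)$ is $dT$-Lipschitz in the norm with unit ball $K$. In this norm, $K$ has a $\delta/(4dT)$-net with at most $(12dT/\delta)^d$ points. For each step and each net point, the empirical mean exceeds the expectation by $\delta/2$ with probability at most $e^{-M\delta^2/2}$, by Hoeffding's inequality. Take $M=(dT)^{C_2}$ for a large absolute integer $C_2$. A union bound shows that there are sequences with
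\begin{equation}\label{eq:hyp}
\sum_tB_{\theta_t}(g^j_t)\ge\frac\gamma2\ \text{ for all }j,\qquad\frac1M\sum_{j=1}^Mh\Big(\frac{\ip{g_t^j}{a}}{\sigma_t}\Big)\le\frac{2\Delta_{\theta_t}(a)}{\gamma}+\frac1{\gamma T}\ \text{ for all }t,a.
\end{equation}
Define $f_0(t)=\theta_t$ and $f_j(t)=\theta_t+g_t^j$. These take values in $K^\circ$. Let $\PP_j$ and $\E_j$ refer to the interaction under $f_j$.

\emph{Step 2: some hypothesis has regret at least $c_1\gamma$ in the block.} Suppose that the expected regret under $f_0$ is below $c_1\gamma$. By \eqref{eq:hyp}, there is a $j$ such that $y_t=\ip{g_t^j}{a_t}/\sigma_t$ satisfies $\E_0\sum_th(y_t)\le2c_1+1/\gamma\le3c_1$. Since $6c_1<1$, the event
\[
\mathcal E=\Big\{\sum_th(y_t)\le6c_1\Big\}=\Big\{\sum_ty_t^2\le6c_1\Big\}
\]
has $\PP_0(\mathcal E)\ge1/2$. The likelihood ratio of $\PP_j$ to $\PP_0$ is $Z=\exp(\sum_ty_t\zeta_t-\frac12\sum_ty_t^2)$, where $\zeta_t$ is the standardized noise under $\PP_0$. The variable $Z^{-1}\exp(-\sum_ty_t^2)$ is the likelihood ratio for the opposite shifts, so it has mean one. Hence $\E_0[Z^{-1}\ind_{\mathcal E}]\le e$. By the Cauchy--Schwarz inequality,
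\[
\PP_j(\mathcal E)=\E_0[Z\ind_{\mathcal E}]\ge\PP_0(\mathcal E)^2/e\ge1/(4e).
\]
We have $\Delta_{\theta+g}(a)\ge B_\theta(g)-\ip{g}{a}$. So on $\mathcal E$ the regret under $f_j$ is at least
\[
\frac\gamma2-\sum_t\sigma_t|y_t|\ge\frac\gamma2-\sqrt{128\gamma^2\cdot6c_1}\ge\frac\gamma4.
\]
Its expectation is at least $\gamma/(16e)\ge c_1\gamma$.

\emph{Step 3: many blocks.} Let $k=\lfloor\log N/\log(M+1)\rfloor$. The condition on $N$ gives $k\ge1$ and $\log N/J\lesssim k\le\log N$. The sum $V$ of all the $v_t$ is at least $\Psi/32$. Scan the steps in order, closing a block whenever its sum reaches $V/(2k)$. The condition on $\Psi$ gives $V/(2k)\ge\max\{d,1/c_1\}^2$. Each closed block has sum at most $V/(2k)+d/4\le V/k$, so we obtain $k$ blocks to which Step 2 applies.

Let $\cF$ consist of all ways to choose one hypothesis for each block, with value zero on the remaining steps. Then $|\cF|\le(M+1)^k\le N$. Choose the hypotheses in time order. Once the earlier choices are fixed, the earlier observations are only a source of randomness for the current block, and its regret does not depend on later choices. By Step 2, the total expected regret can be made at least $c_1k\sqrt{V/(2k)}\gtrsim\sqrt{\Psi\log N/J}$.
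\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\begin{proof}
Let $\theta^0=(1/2,0)$ and $\theta^1=(1/2,1/2)$, and let $x_t=t$. We use disjoint groups of $n$ consecutive steps. The function $f_0$ always equals $\theta^0$. The function $f_j$ equals $\theta^1$ on group $j$ and $\theta^0$ elsewhere. There is no noise under $f_0$. With $y_t=\ip{\theta^1-\theta^0}{a_t}$, we have $\Delta_{\theta^0}(a_t)\ge y_t^2$ and $\Delta_{\theta^1}(a_t)\ge1/5-|y_t|$.

(i) Use $n=\lfloor\sqrt T\rfloor$ and $n$ groups. The only allowed actions are $b(\theta^0)$, for which $y_t=0$, and $b(\theta^1)$, which costs at least $1/7$ under $f_0$. Suppose that the expected regret under $f_0$ is at most $n/14$. Then in some group $j$, the action $b(\theta^1)$ is never played with probability at least $1/2$. This event has the same probability under $f_j$, where it costs at least $n/5$.

(ii) Use $n=\lfloor T^{1/4}\rfloor$ and $n^3$ groups, and let $\tau=n^{-1/2}$. Suppose that the expected regret under $f_0$ is at most $n/16$. Then some group $j$ has $\E_0\sum_ty_t^2\le1/(16n^2)$, and hence $\E_0\sum_t|y_t|\le\tau/4$. Under $f_j$, let $\sigma_t=\tau$ on group $j$ and $\sigma_t=0$ elsewhere, so that $\Lambda=1$. On this group, use no noise when $|y_t|>\tau$. Otherwise let the reward be $\ip{\theta^0}{a_t}+\tau\operatorname{sign}(y_t)$ with probability $|y_t|/\tau$, and $\ip{\theta^0}{a_t}$ with the remaining probability. This noise has mean zero and is bounded by $\tau$.

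Couple the runs under $f_0$ and $f_j$ until their rewards first differ. They differ with probability at most $\E_0\sum_t|y_t|/\tau\le1/4$. Also $\PP_0(\sum_t|y_t|>1)\le1/4$. So the regret under $f_j$ is at least $n/5-1$ with probability at least $1/2$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
Let $D_t=\log\E_{f\sim p_t}e^{W_t(f)}-W_t(f_*)$. Since $0\le\lambda\Delta_{f(x_t)}(a_t)\le1$ and $|W_t|\le1$, the normalizer in \eqref{eq:posterior} is at most
\[
\E_{f\sim p_t}\big[e^{W_t(f)}(1+2\lambda\Delta_{f(x_t)}(a_t))\big]\le\big(1+2e^2\lambda G_t(a_t)\big)\,\E_{f\sim p_t}e^{W_t(f)}.
\]
Expanding $\log p_{T+1}(f_*)\le0$ therefore gives
\begin{equation}\label{eq:potential}
\lambda\Regret(T)\le\log|\cF|+\sum_{t=1}^T\big(15\lambda G_t(a_t)+D_t\big).
\end{equation}
It remains to show that, conditionally on everything before $r_t$,
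\begin{equation}\label{eq:drift}
\E D_t\le-\frac{\eta}{24}\E_{f\sim p_t}u_t(f)^2\le-\frac{\eta}{96}I_{t,s_t}(a_t).
\end{equation}
The second inequality follows from $h(y-y')\le2h(y)+2h(y')$.

For the first, drop the index $t$, and write $\E_f$ for the posterior mean and $u_*=u(f_*)$. The variable $z$ has variance at most one. Its mean $\bar z$ satisfies $u_*=\clip(\bar z)$, and by symmetry we may assume that $\bar z\ge0$. By the choice of the median, $u(f)\le0$ with posterior probability at least $1/2$. Put $v(f)=\eta u(f)(z-u(f)/2)$, so that $W=\clip(v)$.

\emph{Case $\bar z\le6$.} For every real $v$ we have $e^{\clip(v)}\le1+v+v^2$ and $\clip(v)\ge v-v^2$. Hence
\[
D\le\E_f[v(f)-v(f_*)]+\E_fv(f)^2+v(f_*)^2.
\]
Because $u_*$ is the projection of $\bar z$ onto $[-1,1]$,
\[
\E[v(f)-v(f_*)]=-\frac\eta2\big[(\bar z-u(f))^2-(\bar z-u_*)^2\big]\le-\frac\eta2(u(f)-u_*)^2.
\]
Also $\E v(f)^2\le(1+6.5^2)\eta^2u(f)^2\le44\eta^2u(f)^2$. Let $Q=\E_f(u(f)-u_*)^2$. The median property gives $u_*^2\le2Q$, and so $\E_fu(f)^2\le6Q$. Thus
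\[
\E D\le-\eta Q/2+352\eta^2Q\le-\eta Q/4\le-\eta\,\E_fu(f)^2/24.
\]

\emph{Case $\bar z>6$.} Now $u_*=1$. If $z\ge1$, then $u\mapsto u(z-u/2)$ increases on $[-1,1]$. So $W(f)\le W(f_*)$ for all $f$, and $W(f)\le0$ when $u(f)\le0$. This gives
\[
D\le\log\big((1+e^{-W(f_*)})/2\big)\le-W(f_*)/4\le0.
\]
By Chebyshev's inequality, $z\ge4$ with probability at least $3/4$, and then $W(f_*)\ge7\eta/2$. If $z<1$, then
\[
D\le2\eta(|z|+1/2)\le2\eta(\bar z-z)\le2\eta(\bar z-z)^2/5.
\]
Therefore $\E D\le-21\eta/32+2\eta/5\le-\eta/4$. Since $|u|\le1$, this proves \eqref{eq:drift}.
\end{proof}

The proof of \eqref{eq:drift} does not use $f_*\in\cF$. For Remark~\ref{rem:cover}, expand $\log p_{T+1}(f)$ for an $f\in\cF$ within $\varepsilon=(dT)^{-3}$ of $f_*$. The gaps of $f$ and $f_*$ differ by at most $2\varepsilon$, and $|W_t(f)-W_t(f_*)|\le\eta(|z_t|+1)\varepsilon/s_t$, whose conditional mean is at most $4\eta\varepsilon/s_t^2$. Since $s_t\ge1/(2dT)$, this adds $\cO(1)$ in expectation to the right side of \eqref{eq:potential}.

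\subsection{Proof of Lemma~\ref{lem:action}}

We first extract a hard family from a distribution that has no informative action.

\begin{lemma}\label{lem:touch}
Let $K$ be a symmetric body, $0<s\le1$ and $\gamma\ge64$. Let $\theta$ have a finitely supported law on $K^\circ$ with mean $\bar\theta$, and put $g=\theta-\bar\theta$. Define
\[
G(a)=\E\Delta_\theta(a),\qquad P(a)=\gamma\,\E H(\ip{g}{a}/s).
\]
If $P\le G$ on $K$, then $\min_KG\le5760\,\psi_K(s)/\gamma$.
\end{lemma}

\begin{proof}
Let $G_0=\min_KG$. Then $G=G_0+\Delta_{\bar\theta}$ and $G_0=\E B_{\bar\theta}(g)\le1$. Since $\psi_K(s)\ge s^2/8$, we may assume that $G_0\ge32s^2/\gamma$. Let $\kappa=1/36$.

\emph{Step 1: the tangent.} The convex function $\ip{\bar\theta}{\cdot}+\kappa P$ attains its maximum over $K$ at a boundary point $a^0$. Comparing with $b(\bar\theta)$ gives $\Delta_{\bar\theta}(a^0)\le\kappa P(a^0)\le\kappa G(a^0)$. Hence
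\begin{equation}\label{eq:Pa0}
P(a^0)\le G(a^0)\le2G_0.
\end{equation}
Let $w=\nabla P(a^0)$ and $\theta_1=\bar\theta+\kappa w$. By Lemma~\ref{lem:huber}(ii),
\begin{equation}\label{eq:w}
|\ip{w}{a}|\le P(a^0)+P(a)\le4\qquad\text{for all }a\in K.
\end{equation}
Let $U$ be the event $|\ip{g}{a^0}|\le s/2$. The optimality of $a^0$, convexity of $H$ and Lemma~\ref{lem:huber}(iii) give, for all $a\in K$,
\begin{equation}\label{eq:tangent}
\ip{\theta_1}{a^0-a}\ge\kappa\big[P(a)-P(a^0)-\ip{w}{a-a^0}\big]\ge\frac{\kappa\gamma}2\,\E\big[\ind_UH(\ip{g}{a-a^0}/s)\big].
\end{equation}
In particular, $a^0$ is greedy for $\theta_1$. So $\theta_1=\|\theta_1\|_*\xi$ for some $\xi$ with $\|\xi\|_*=\ip{\xi}{a^0}=1$. If $\theta_1=0$, any normalized supporting functional at $a^0$ will do.

\emph{Step 2: the constraint.} Define
\[
\theta_0=\theta_1+\kappa G_0\xi,\qquad g'=g-\ip{g}{a^0}\xi.
\]
Then $\Delta_{\theta_0}=\Delta_{\theta_1}+\kappa G_0\Delta_\xi$ and $\ip{g'}{a}=\ip{g}{a-a^0}+\ip{g}{a^0}\Delta_\xi(a)$, where $0\le\Delta_\xi\le2$. By Lemma~\ref{lem:huber}(i), $H(\tau y)\le2\tau H(y)$ for $0\le\tau\le2$. Combining this with \eqref{eq:tangent} and \eqref{eq:Pa0},
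\begin{equation}\label{eq:feasible}
\gamma\,\E\big[\ind_UH(\ip{g'}{a}/s)\big]\le\frac4\kappa\Delta_{\theta_1}(a)+4\Delta_\xi(a)P(a^0)\le\frac8\kappa\Delta_{\theta_0}(a).
\end{equation}

\emph{Step 3: the gain.} By \eqref{eq:w}, \eqref{eq:Pa0} and $P\le G$, every $a\in K$ satisfies
\[
\Delta_{\theta_0}(a)\le\Delta_{\bar\theta}(a)+\kappa\big(3P(a^0)+P(a)\big)+2\kappa G_0\le2\Delta_{\bar\theta}(a)+G_0/4.
\]
It follows that $B_{\theta_0}(2g')\ge2B_{\bar\theta}(g)-G_0/4-2|\ip{g}{a^0}|$. From \eqref{eq:Pa0} we also have
\[
\PP(U^c)\le4P(a^0)/\gamma\le G_0/8,\qquad\E\big[\ind_U|\ip{g}{a^0}|\big]\le s\sqrt{2G_0/\gamma}\le G_0/4.
\]
Since $B_{\bar\theta}(g)\le1$, we conclude that
\begin{equation}\label{eq:gain}
\E\big[\ind_UB_{\theta_0}(2g')\big]\ge2G_0-G_0/4-G_0/4-G_0/2=G_0.
\end{equation}

\emph{Step 4: rescaling.} Take the vector $\theta_0/10$. For each atom in $U$, take the direction $g'/5$ with weight $\kappa\gamma/16$ times the probability of the atom. The norm conditions hold because $\|\theta_0\|_*\le1+5\kappa$ and $\|g'\|_*\le5/2$ on $U$. Condition \eqref{eq:hard} follows from \eqref{eq:feasible} and $H(y/5)\le H(y)/5$. By \eqref{eq:gain}, the value is at least $\kappa\gamma G_0/160=\gamma G_0/5760$.
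\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:action}]
Let $\omega$ be the law of $f(x_t)$ under $p_t$, let $\hat\theta$ be its mean, and let $\varepsilon=C_1\psi_K(s)/\gamma$ with $C_1=4\cdot5760$.

\emph{Step 1: a design for the Huber loss.} We claim that some distribution $\pi$ on $K$ satisfies
\begin{equation}\label{eq:design}
\E_{a\sim\pi}\Delta_\theta(a)\le\varepsilon+\gamma\,\mathcal H(\theta-\hat\theta)\ \text{ for all }\theta\in K^\circ,\qquad\text{where }\mathcal H(\delta)=\E_{a\sim\pi}H(\ip{\delta}{a}/s).
\end{equation}
A zero-sum game with a continuous payoff on two compact metric spaces has a value and optimal mixed strategies \citep{sion1958}, and the value is approached by finitely supported mixtures. So it suffices to find, for each finitely supported law $\nu$ on $K^\circ$, an action with
\[
\E_\nu\Delta_\theta(a)\le\varepsilon+\gamma\,\E_\nu H(\ip{\theta-\hat\theta}{a}/s).
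\]
Suppose that there is none, and let $\bar\theta$ be the mean of $\nu$. Lemma~\ref{lem:huber}(i) and Jensen's inequality give
\[
\E_\nu H(\ip{\theta-\bar\theta}{a}/s)\le4\,\E_\nu H(\ip{\theta-\hat\theta}{a}/s).
\]
Then Lemma~\ref{lem:touch} applies with $\gamma/4$ and yields $\min_a\E_\nu\Delta_\theta(a)\le\varepsilon$, a contradiction.

\emph{Step 2: capping the loss.} Fix $\theta'\in K^\circ$, and let $\theta\sim\omega$. Let $F$ be the event $\mathcal H(\theta-\theta')>1$, and let $\alpha$ be its probability. Set
\[
\tilde\theta=(1-\alpha)\theta'+\E[\theta\ind_F]\in K^\circ.
\]
Then $\|\tilde\theta-\theta'\|_*\le2\alpha$, so $\Delta_{\theta'}\le\Delta_{\tilde\theta}+4\alpha$. Also $\hat\theta-\tilde\theta=\E[(\theta-\theta')\ind_{F^c}]$. Since $\mathcal H$ is even and convex with $\mathcal H(0)=0$, we get $\mathcal H(\tilde\theta-\hat\theta)\le\E[\mathcal H(\theta-\theta')\ind_{F^c}]$. Apply \eqref{eq:design} to $\tilde\theta$ and use $\gamma\ge4$:
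\begin{equation}\label{eq:capped}
\E_{a\sim\pi}\Delta_{\theta'}(a)\le\varepsilon+\gamma\,\E_{\theta\sim\omega}\min\{1,\mathcal H(\theta-\theta')\}.
\end{equation}

\emph{Step 3: averaging.} Draw $j$ uniformly from $\{0,\dots,J\}$, and let $\bar a\in K$ be the mean of $2^j$ independent draws from $\pi$. Since $G_t$ is affine, $\E G_t(\bar a)=\E_{a\sim\pi}G_t(a)$. Integrate \eqref{eq:capped} over $\theta'\sim\omega$. For each pair $(\theta,\theta')$, apply Lemma~\ref{lem:avg}(ii) to $Y=\ip{\theta-\theta'}{a}/s$, which satisfies $|Y|\le2/s\le2^J$. This gives
\[
\E G_t(\bar a)\le\varepsilon+82(J+1)\gamma\,\E I_{t,s}(\bar a).
\]
Since $J+1\le2J$, some realization of $\bar a$ satisfies the claim.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:huber}
The function $H$ is even, convex and continuously differentiable. For all real $y$ and $z$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
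\item $H(\tau y)\le\max\{\tau,\tau^2\}H(y)$ for $\tau\ge0$, and $H(y+z)\le2H(y)+2H(z)$.
\item $|H'(y)z|\le H(y)+H(z)$.
\item If $|y|\le1/2$, then $H(y+z)-H(y)-H'(y)z\ge H(z)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Directly from the definition, $yH'(y)\le2H(y)$. This gives the first bound in (i) for $\tau\ge1$, and convexity gives it for $\tau\le1$. Then $H(y+z)\le(H(2y)+H(2z))/2\le2H(y)+2H(z)$.

For (ii), convexity gives $H'(y)z\le H(z)+yH'(y)-H(y)\le H(z)+H(y)$, and the same holds for $-z$.

For (iii), view the left side as a function of $z$. It vanishes at $0$ together with its derivative. Its second derivative is at least $2\cdot\ind[|z|<1/2]$ almost everywhere, which is the second derivative of $H(2z)/4$. So it is at least $H(2z)/4\ge H(z)/2$.
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
Let $Y,Y_1,Y_2,\dots$ be independent and identically distributed, and let $\bar Y_n$ be the mean of $Y_1,\dots,Y_n$.
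\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $n\ge1$, $\ \E h(\bar Y_n)\ge\frac1{10}\min\{1,n\,\E h((Y_1-Y_2)/n)\}$.
\item If $|Y|\le2^J$, then $\sum_{j=0}^J\E h(\bar Y_{2^j})\ge\frac1{82}\min\{1,\E H(Y)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For every $y\ne0$,
\[
\frac12\int_0^2(1-\cos(wy))\,dw=1-\frac{\sin2y}{2y}\ge\frac{h(y)}2.
\]
This is immediate for $|y|\ge1$, and follows from $\sin u/u\le1-u^2/6+u^4/120$ for $|y|\le1$. Let $\alpha=\E h((Y_1-Y_2)/n)$. Then there is a $w\in[0,2]$ with
\[
\big|\E e^{iwY/n}\big|^2=\E\cos\big(w(Y_1-Y_2)/n\big)\le1-\alpha/2.
\]
Since $1-\cos(wy)\le2h(y)$,
\[
2\,\E h(\bar Y_n)\ge1-\big|\E e^{iwY/n}\big|^n\ge1-e^{-n\alpha/4}\ge\tfrac15\min\{1,n\alpha\}.
\]

(ii) Let $R$ denote the sum on the left. For $|y|\le2^{J+1}$ we have $\sum_{j=0}^J2^jh(y/2^j)\ge H(y)/4$. To see this, keep the term $j=0$ if $|y|\le1$, and otherwise a term with $2^j\le|y|\le2^{j+1}$. By (i), $R\ge\frac1{40}\min\{1,\E H(Y_1-Y_2)\}$. Also $R\ge\E h(Y)$. Hence $Q=\E h(Y)+\E H(Y_1-Y_2)$ satisfies $\min\{1,Q\}\le41R$.

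If $Q\ge1$, we are done. Otherwise there is a number $y_0$ with $h(y_0)+\E H(Y-y_0)\le Q<1$. Then $H(y_0)=h(y_0)$, so Lemma~\ref{lem:huber}(i) gives $\E H(Y)\le2Q\le82R$.
\end{proof}

\end{document}
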